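# The Statistical Cost of Depth in Learning Compositions of Augmentations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far one can reduce the PAC-Bayes regularizer of SCALE, an algorithm that learns a composition of $K$ random augmentation blocks. The regularizer has one term per block and can be of order $K+S$, where $S$ measures, on a logarithmic scale, how much the ranges of the blocks have shrunk. We consider continuous blocks of $d\times d$ matrices whose generators satisfy $L^3=cL$. These include plane rotations through at most one turn, axis scalings, shears and translations, in arbitrary directions. If $d$ is fixed and the composed transformation and its inverse have bounded norm, we reduce the regularizer to $O(\log(K+S))$, with a non-explicit constant. The blocks need not commute. A minimax lower bound shows that this order is optimal. Neither the bound on the norm nor the bound on the dimension can be dropped. Large shears of $\mathbb R^3$ can force a cost linear in $K$, and in unrestricted dimension we find the asymptotic minimax cost with its exact constant.

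## 1 Introduction

Augmentation pipelines compose simple random transformations, such as rotations and shears, and their parameters can be learned together with the model. Chatzipantazis et al. (2023) formalize this as *Transformed Risk Minimization* (TRM). Their SCALE algorithm learns how often, and over what range, to apply each of $K$ blocks. Its regularizer comes from a generalization bound that charges for each block separately.

The model, however, sees only the composed transformation. A thousand rotations of $\mathbb R^3$ compose to a single rotation. In a remark closing their Appendix A.2, those authors note that a bound on the composed transformation could be tighter, but they do not quantify the gain.

Counting dimensions does not settle the matter. The $2^K$ subsets of blocks give distributions that can be singular, or concentrated near curved surfaces at many scales. Indeed, we will see that one $3\times3$ matrix can reveal a linear number of bits about which continuous blocks produced it.

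Our goal is to find the true statistical cost of learning such a composition. We work with continuous blocks whose generators satisfy $L^3=cL$, and write $S$ for the part of the SCALE regularizer that penalizes narrow ranges. Our contributions are the following:

1. In fixed dimension and at bounded distortion, we construct a prior that replaces the regularizer by $O(\log(K+S))$. This is logarithmic in the depth and doubly logarithmic in the inverse ranges, uniformly over the directions and order of the blocks (Theorem 3.1).
2. We prove a matching minimax lower bound, valid for every learning algorithm (Theorem 4.1).
3. We construct a composition of large shears of $\mathbb R^3$ whose cost is linear in $K$. For this example, no prior improves the order of the original regularizer (Theorem 4.2).
4. In unrestricted dimension, we determine the asymptotic minimax cost exactly. When all blocks are active, it is $K\log(1+S/K)$ (Theorem 4.3).

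## 2 Transformed Risk Minimization with Composed Blocks

### 2.1 Preliminaries on TRM and SCALE

For a model $h$, a loss $l$ and a distribution $Q$ of transformations, the transformed risk is
$$R_{TRM}(h,Q)=\mathbb E_{(X,Y)\sim\mathcal D}\,\mathbb E_{g\sim Q}\,l(h(gX),Y).$$
We write $R_{TRM,n}$ for its empirical version on $n$ independent datapoints. Logarithms are natural and matrix norms are operator norms.

A *stack* of depth $K$ in dimension $d$ consists of nonzero generators $L_1,\dots,L_K\in\mathbb R^{d\times d}$ and maximal ranges $A_1,\dots,A_K>0$. Its parameter $\theta$ consists of gates $\pi_i\in[0,1]$ and ranges $\alpha_i\in(0,A_i]$. Independently for each $i$, the variable $a_i$ is uniform on $[-\alpha_i,\alpha_i]$ with probability $\pi_i$ and is zero otherwise. We let $Q_\theta$ be the law of the matrix
$$g=e^{a_1L_1}\cdots e^{a_KL_K}.$$
The group $GL_d(\mathbb R)$ acts on inputs, for example by changing image coordinates. SCALE also allows discrete blocks, which we do not treat.

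Suppose that the loss is bounded and Lipschitz in the weights $w\in\mathbb R^p$ of the model. Theorem 3.1 of Chatzipantazis et al. (2023) states that, with probability at least $1-\delta$, for all $w$ and $\theta$,
$$R_{TRM}(h_w,Q_\theta)\le R_{TRM,n}(h_w,Q_\theta)+\frac1{\sqrt n}\Big(\frac{\|w-w_0\|^2}{2s_0^2}+\mathrm{Reg}(\theta)\Big)+c_n. \tag{1}$$
Here $w_0$ and $s_0$ specify a Gaussian prior, and $c_n\to0$ does not depend on $(w,\theta)$. The regularizer is
$$\mathrm{Reg}(\theta)=\sum_{i=1}^K\mathrm{kl}(\pi_i\,\|\,1-\beta)+S(\theta),\qquad S(\theta)=\sum_{i=1}^K\pi_i\log\frac{A_i}{\alpha_i},$$
where $\beta\in(0,1)$ is fixed and $\mathrm{kl}$ is the divergence between Bernoulli laws. It equals the KL divergence from the law of $(a_1,\dots,a_K)$ to a product prior.

### 2.2 From block parameters to composed transformations

**Definition 2.1.** A stack is *elementary* if each generator satisfies $L_i^3=c_iL_i$ for some real $c_i$. If $c_i<0$, the block is periodic, and we also require $[-A_i,A_i]$ to be no longer than one period.

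Plane rotations have $c_i<0$, axis scalings have $c_i>0$, and shears have $c_i=0$. Translations are shears in homogeneous coordinates. The definition covers the four types of continuous blocks in the SCALE experiments, as well as rotations of $\mathbb R^3$ about arbitrary axes.

**Definition 2.2.** The *distortion* of $\theta$ is
$$B(\theta)=\max_{g\in\operatorname{supp}Q_\theta}\max\{\|g\|,\|g^{-1}\|\}.$$

## 3 A Logarithmic Regularizer for SCALE

Our main result places the prior directly on the matrix $g$.

**Theorem 3.1 (Logarithmic regularizer).** For every $d$ there is a constant $C_d$ with the following property. Every elementary stack of depth $K$ in dimension $d$ has a prior $P$ on $GL_d(\mathbb R)$ such that, for all $\theta$,
$$\mathrm{KL}(Q_\theta\|P)\le\mathrm{Reg}^*(\theta):=C_d\Big[\big(1+\log B(\theta)\big)\log(2K)+\log\big(1+S(\theta)\big)\Big].$$
Consequently, under the assumptions of (1), that bound holds with $\mathrm{Reg}^*$ in place of $\mathrm{Reg}$.

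Appendices A.1 and A.2 contain the proof. It has four ingredients:

1. **Deleting factors:** A long product of bounded matrices is a bounded linear combination of its proper ordered subproducts. This gives an anti-concentration inequality that, at bounded distortion, loses only a polynomial factor in $K$.
2. **Selecting a few blocks:** A bounded number of blocks, with rounded ranges, determine the size of every low-degree polynomial on the support of $Q_\theta$, up to a similar factor. Naming them costs $O(\log(K+S))$.
3. **Straightening the distribution:** From these blocks alone we build a finite-to-one polynomial map. Under this map, the whole composition is neither too spread out nor too concentrated.
4. **Building the prior:** We lift a fixed density through each such map and mix the results.

For some groups, no assumption on distortion is needed.

**Corollary 3.2.** Suppose that an elementary stack consists of orthogonal matrices, or of rigid motions, or of upper unitriangular matrices. Then some prior satisfies $\mathrm{KL}(Q_\theta\|P)\le C'_d\log(2K+S(\theta))$ for all $\theta$.

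*Proof.* In the first case $B(\theta)=1$. In the other two, all possible products lie in a compact set. Conjugation by a suitable diagonal matrix shrinks their translation parts, or their off-diagonal entries, until $B(\theta)\le2$ for all $\theta$. Conjugation preserves Definition 2.1 and KL divergence. ∎

The constant $C_d$ is not explicit, so we claim no numerical gain for short stacks. Also, $\mathrm{Reg}$ can be smaller than $\mathrm{Reg}^*$ for particular $\theta$. Averaging the two priors gives the smaller of the two, plus $\log2$.

## 4 Limits on Further Improvement

To isolate the cost of learning the augmentation, we give the learner a single model $h$. For a set $\Theta'$ of parameters, define
$$\mathcal E_n(\Theta')=\sup\ \inf_{\hat\theta}\ \sup_{\mathcal D}\Big(\mathbb E\,R_{TRM}(h,Q_{\hat\theta})-\inf_{\theta\in\Theta'}R_{TRM}(h,Q_\theta)\Big).$$
The outer supremum is over input spaces with a $GL_d(\mathbb R)$-action, models $h$, and losses with values in $[0,1]$. The learner $\hat\theta\in\Theta'$ uses $n$ datapoints. As in (1), the loss need not be smooth in the transformation.

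The expected excess risk of the empirical minimizer is at most $\mathbb E\sup_{\Theta'}(R_{TRM}-R_{TRM,n})$. Lower bounds on $\mathcal E_n$ therefore limit every uniform generalization bound, however it is derived. By *cost* we mean the quantity $\Gamma$ in a rate $\sqrt{\Gamma/(2n)}$. The proofs for this section are in Appendix A.3.

The first result shows that both logarithms in Theorem 3.1 are needed.

**Theorem 4.1 (Optimality).** Let $d\ge2$, $B>1$, $K\ge4$ and $s\ge0$, and put $r_n=\min\{1,\sqrt{\log(K+s)/n}\}$. Then
$$c\,r_n\le\sup\ \mathcal E_n\big(\{\theta:B(\theta)\le B,\ S(\theta)\le s\}\big)\le C_{d,B}\,r_n,$$
where the supremum is over elementary stacks of depth $K$ in dimension $d$, and $c>0$ is absolute.

One might expect the distortion to be irrelevant, since the group has fixed dimension and each block blurs its own contribution. This is false.

**Theorem 4.2 (Large distortion).** For every $K=4q\ge8$ there is a stack of $K$ shears of $\mathbb R^3$, with $\log B(\theta)=O(K^2)$ for all $\theta$, such that $\Theta'=\{\theta:\alpha_i=A_i\text{ for all }i\}$ satisfies
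$$\mathcal E_n(\Theta')\ge c\min\{1,\sqrt{K/n}\},\qquad \inf_P\sup_{\theta\in\Theta'}\mathrm{KL}(Q_\theta\|P)\ge cK,$$
with $c>0$ absolute.

On this set $\mathrm{Reg}(\theta)=O_\beta(K)$, so the original regularizer has the right order. It also follows that $1+\log B$ in Theorem 3.1 cannot be replaced by $(1+\log B)^\gamma$ with $\gamma<1/2$.

Finally, we let the dimension grow. Write $H$ for the binary entropy.

**Theorem 4.3 (Unrestricted dimension).** For an integer $1\le k\le K$ and $s\ge0$, let
$$\Theta_{k,s}=\Big\{\theta:\sum_i\pi_i=k,\ S(\theta)\le s\Big\},\qquad\Gamma=KH(k/K)+k\log(1+s/k).$$
Every stack satisfies $\mathcal E_n(\Theta_{k,s})\le\sqrt{\Gamma/(2n)}$. For the $K$ coordinate translations of $\mathbb R^K$, with any maximal ranges,
$$\mathcal E_n(\Theta_{k,s})=(1+o(1))\sqrt{\Gamma/(2n)}$$
along every sequence with $\Gamma\to\infty$ and $\Gamma=o(n)$.

These translations can be arbitrarily small. Thus bounded distortion alone does not give a logarithmic cost.

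## 5 Related Work

**Learning augmentations.** Benton et al. (2020) learn the ranges of continuous augmentations, and Rommel et al. (2022) learn stacks of augmentation layers. The closest result to ours is (1). The idea of tightening it by identifying equivalent parameters is due to Chatzipantazis et al. (2023), following Dziugaite and Roy (2017). Data processing shows that this cannot hurt. We are not aware of earlier work that determines how much it helps as the depth grows.

**Generalization under augmentation.** Chen et al. (2020), Lyle et al. (2020) and Bouyahia et al. (2026) use variance reduction, PAC-Bayes theory and mutual information, respectively. They study training with a given augmentation distribution, whereas we study the cost of selecting one.

**Information theory.** Relating minimax risk to KL covers and to codes is standard (Yang and Barron, 1999). Theorem 4.3 identifies a range parameter with the input of an additive exponential-noise channel. The capacity of that channel and its optimal input law are known (Verdú, 1996).

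**Products of matrices.** Agrawal et al. (2015) prove rank concentration for products of invertible matrices in separate variables. Lemma A.2(i) is a quantitative counterpart, obtained from the finiteness theorem of Cohen (1967) and Hillar and Sullivant (2012). The polynomial anti-concentration inequality of Carbery and Wright (2001) deteriorates with the total degree, which here can grow linearly in $K$. We use Nazarov's (1993) inequality on a few variables at a time instead. Our selection of a basis of maximal determinant is classical; see Nagel et al. (1985) for its use with many scales. Lemma A.3 adapts the usual dimension count for algebraic dependence.

## 6 Conclusion

For elementary blocks in fixed dimension and at bounded distortion, the worst-case cost of learning a SCALE distribution is of order $\log(K+S)$. Lifting either bound allows a cost linear in the depth. We leave open an explicit value of $C_d$, the extension to arbitrary generators, and the optimal exponent of $\log B$, which lies between $1/2$ and $1$.

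## A Appendix

### A.1 Lemmas on Long Products

In this subsection, $C$ and $r$ depend only on the matrix size $w$, and $C$ may change between occurrences. For an index set $J$, let $V_J$ be the product of the $V_i$, $i\in J$, in increasing order, with $V_\emptyset=\mathrm{Id}$. We use two published results.

**Finiteness** (Hillar and Sullivant, 2012, Theorem 3.1). Consider the real polynomial ring in variables $x_{a,i}$, where $a$ ranges over a finite set and $i\in\mathbb N$. Increasing maps $\mathbb N\to\mathbb N$ act on the index $i$. Every ascending chain of ideals stable under these maps stabilizes.

**Turán–Nazarov inequality** (Nazarov, 1993). There is an absolute constant $C_0\ge1$ such that, for $f(t)=\sum_{j=1}^w\gamma_je^{\lambda_jt}$ with complex $\gamma_j,\lambda_j$, and every $F\subseteq[-1,1]$ of positive measure,
$$\sup_{[-1,1]}|f|\le e^{2\max_j|\operatorname{Re}\lambda_j|}\,(2C_0/|F|)^{w-1}\sup_F|f|.$$
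Approximating a $w\times w$ matrix $Y$ by diagonalizable matrices extends this to every linear functional of $e^{tY}$, with the $\lambda_j$ being the eigenvalues of $Y$.

**Lemma A.1 (Deletion).** There are $r\ge2$ and $C$ with the following property. If $V_1,\dots,V_K\in\mathbb R^{w\times w}$ satisfy $\|V_J\|\le b$ for all $J$, then every linear functional $\ell$ satisfies
$$|\ell(V_1\cdots V_K)|\le(2b)^{C\log(2K)}\max_{|J|<r}|\ell(V_J)|.$$

*Proof.* For each $i\in\mathbb N$, take two $w\times w$ matrices $W_i,V_i$ of indeterminates. Let $\mathcal I_k$ be the ideal generated by
$$\operatorname{tr}(W_{i_0}V_{i_1}\cdots V_{i_j}),\qquad i_0<\dots<i_j,\quad 0\le j\le k.$$
These ideals form an ascending chain and are stable under increasing maps. Hence $\operatorname{tr}(W_1V_2\cdots V_{r+1})\in\mathcal I_{r-1}$ for some $r\ge2$.

In an expression witnessing this membership, set all matrices other than $W_1,V_2,\dots,V_{r+1}$ to zero, and compare the terms of degree one in $W_1$. After reindexing, we obtain a matrix identity
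$$V_1\cdots V_r=\sum_{J\subsetneq[r]}p_J(V_1,\dots,V_r)\,V_J \tag{2}$$
with fixed scalar polynomials $p_J$. On matrices of norm at most $b$, where $b\ge1$, we have $\sum_J|p_J|\le(2b)^C$.

Now take an ordered subproduct with $k\ge r$ factors. Split it into $r$ consecutive groups, each with at least $k/(2r)$ factors, and apply (2) to the products of the groups. Some subproduct with at most $(1-\frac1{2r})k$ factors retains a fraction $(2b)^{-C}$ of the value of $|\ell|$. After at most $1+2r\log K$ rounds, fewer than $r$ factors remain. ∎

Call $\varphi:[-1,1]^K\to\mathbb R$ a *$(w,b)$-coefficient* if $\varphi(u)=\ell(E(u))$ for a linear functional $\ell$, where
$$E(u)=M_1(u_1)\cdots M_K(u_K),\qquad M_i(t)=N_ie^{tY_i}\in GL_w(\mathbb R),$$
and $\|E(u)\|,\|E(u)^{-1}\|\le b$ throughout the cube. Write $(v_J,u_{-J})$ for the point that agrees with $v$ on $J$ and with $u$ elsewhere. Suprema are over the cube.

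**Lemma A.2 (Anti-concentration).** Let $\varphi\ne0$ be a $(w,b)$-coefficient, and put $\Lambda=(1+\log b)\log(2K)$.

(i) For every $u$ in the cube, $\displaystyle\sup|\varphi|\le e^{C\Lambda}\max_{|J|<r}\sup_v|\varphi(v_J,u_{-J})|$.

(ii) If $U$ is uniform on the cube, then $\mathbb E\log|\varphi(U)|\ge\log\sup|\varphi|-C\Lambda$.

*Proof.* (i) Fix $u$ and $v$. Put $E_i=M_1(u_1)\cdots M_{i-1}(u_{i-1})$ and
$$V_i=E_iM_i(v_i)M_i(u_i)^{-1}E_i^{-1}.$$
Applying the factors from right to left gives $V_JE(u)=E(v_J,u_{-J})$. Thus $\|V_J\|\le b^2$. Apply Lemma A.1 to the functional $V\mapsto\ell(VE(u))$.

(ii) Freeze all variables but the $i$-th. The resulting function $f(t)$ is a linear functional of $e^{tY_i}$. This matrix is similar to $E|_{u_i=0}^{-1}E|_{u_i=t}$, so the eigenvalues of $Y_i$ satisfy $|\operatorname{Re}\lambda|\le2\log b$. Therefore
$$\sup_{[-1,1]}|f|\le b^4(2C_0/|F|)^w\sup_F|f|. \tag{3}$$
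Taking $F$ to be a sublevel set gives
$$\mathbb P\big(|f(U_i)|<b^{-4}e^{-y}\sup|f|\big)\le C_0e^{-y/w}.$$

Fix $J=\{j_1,\dots,j_k\}$ with $k<r$. Let $m_i(u)$ be the maximum of $|\varphi|$ over the coordinates $j_1,\dots,j_i$, with the others fixed at $u$. In particular $m_0=|\varphi|$. Condition on those other coordinates, and freeze $j_1,\dots,j_{i-1}$ at a maximizer defining $m_i$. This gives a function $f$ of coordinate $j_i$ with $\sup|f|=m_i(U)$ and $|f(U_{j_i})|\le m_{i-1}(U)$. Hence
$$\mathbb P\big(m_{i-1}(U)<b^{-4}e^{-y}m_i(U)\big)\le C_0e^{-y/w}.$$
There are at most $r(2K)^r$ pairs $(J,i)$. A union bound and part (i) yield, for $y\ge0$,
$$\mathbb P\Big(\log\frac{\sup|\varphi|}{|\varphi(U)|}>C\Lambda+4r\log b+ry\Big)\le C_0r(2K)^re^{-y/w}.$$
Integrating the minimum of this bound and $1$ proves (ii). ∎

### A.2 Proof of the Logarithmic Bound (Theorem 3.1)

From here on, $C$ depends only on $d$.

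#### A.2.1 Polynomial coordinates

Choose $D=D(d)$ such that
$$\binom{D+m}{m}>(2D+1)^{m-1}\qquad\text{for }1\le m\le d^2.$$
Let $\mathcal P$ be the space of real polynomials of degree at most $D$ in the entries of a $d\times d$ matrix. Put $w_0=(d+1)^D$ and $t_d=r(w_0)\dim\mathcal P+d^2$, with $r(w_0)$ from Lemma A.1.

A *label* $\kappa$ consists of a set $T\subseteq[K]$ with $|T|\le t_d$ and integers $j_i\ge0$ for $i\in T$. It determines ranges and a short product
$$\alpha_i'=\min\{A_ie^{-j_i},|c_i|^{-1/2}\},\qquad G_\kappa(v)=\prod_{i\in T}e^{\alpha_i'v_iL_i},\quad v\in[-1,1]^T.$$
Products are taken in increasing order, and $0^{-1/2}=\infty$.

**Lemma A.3 (Coordinates).** Let $T\neq\emptyset$, and let $m$ be the maximal rank of the derivative of $G_\kappa$. There are $p_1,\dots,p_m\in\mathcal P$ and $I\subseteq T$ with $|I|=m$ such that
$$\max_j\sup|p_j\circ G_\kappa|\le C,\qquad\sup\Big|\det\big(\partial_i(p_j\circ G_\kappa)\big)_{i\in I,\,j\le m}\Big|\ge1/C.$$

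*Proof.* For $c\in[-1,1]$, let $\mathcal F_c$ be the $(2D+1)$-dimensional solution space of
$$\partial\prod_{j=1}^D(\partial^2-j^2c)f=0.$$
Suppose that $L^3=cL$. If $c\ne0$, the entries of $e^{tL}$ are combinations of $1$ and $e^{\pm\sqrt c\,t}$. If $c=0$, they are quadratic polynomials. Hence every $p\circ G_\kappa$ with $p\in\mathcal P$ lies in $\bigotimes_{i\in T}\mathcal F_{c_i'}$, where $c_i'=c_i\alpha_i'^2\in[-1,1]$.

Some $m$ entries of $G_\kappa$ have a joint image with nonempty interior. The functions $p\circ G_\kappa$ therefore span a space of dimension at least $\binom{D+m}m$. Choose $N=(2D+1)^{m-1}+1$ of them that are orthonormal in $L^2([-1,1]^T)$.

We claim that any linearly independent $f_1,\dots,f_N$ in any such tensor product have a Jacobian of rank at least $m$ somewhere. Suppose instead that the maximal rank on the open cube is $m'<m$, attained at $v_0$ on a set $I'$ of $m'$ columns. Consider the slice through $v_0$ on which only the coordinates in $I'$ vary. By the constant rank theorem, every value of $(f_1,\dots,f_N)$ on a small neighborhood of $v_0$ is also taken on this slice. A linear combination vanishing on the slice thus vanishes near $v_0$, and by analyticity it vanishes everywhere. So the restrictions to the slice are independent. They lie in a space of dimension $(2D+1)^{m'}<N$, a contradiction.

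It remains to make the bounds uniform. The basis of $\mathcal F_c$ specified by initial conditions at zero depends continuously on $c$ in the $C^1$ norm. For fixed $|T|$ and $m$, the orthonormal $N$-tuples, as $(c_i')$ ranges over $[-1,1]^T$, therefore form a compact subset of $C^1$. They are uniformly bounded. The largest absolute value of an $m\times m$ Jacobian minor over the cube is continuous on this set, and positive by the claim. It thus has a positive minimum. There are only finitely many pairs $(|T|,m)$. ∎

#### A.2.2 Construction of the prior

If $L^3=cL$, then $e^{aL}=\mathrm{Id}+xL+yL^2$, where
$$x=\frac{\sinh(\sqrt c\,a)}{\sqrt c},\qquad y=\frac{\cosh(\sqrt c\,a)-1}{c},$$
interpreted as limits when $c=0$. The map $a\mapsto(x,y)$ locally parametrizes the smooth irreducible conic $\mathcal C_c=\{x^2=2y+cy^2\}$. For block $i$ it is injective on $(-A_i,A_i)$, by Definition 2.1.

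For any $T\subseteq[K]$, let $Z_T\subseteq\mathbb C^{d\times d}$ be the Zariski closure of the set of products $\prod_{i\in T}e^{a_iL_i}$. It is the closure of a polynomial image of $\prod_{i\in T}\mathcal C_{c_i}$. Hence it is irreducible, and its dimension is the maximal rank of the product map.

For each label with $T\ne\emptyset$, fix $\Phi_\kappa=(p_1,\dots,p_m)$ and $I$ as in Lemma A.3. For $z\in\mathbb R^m$, put
$$F_\kappa(z)=Z_T\cap GL_d(\mathbb R)\cap\Phi_\kappa^{-1}(z).$$
The map $\Phi_\kappa:Z_T\to\mathbb C^m$ is dominant and $\dim Z_T=m$. So $F_\kappa(z)$ is finite for almost every $z$.

We use the fact that the members of a semialgebraic family have a bounded number of connected components (Bochnak et al., 1998). The sets $F_\kappa(z)$ belong to finitely many such families, depending only on $d$. Their parameters are $z$, the coefficients of $\Phi_\kappa$, and at most $t_d$ pairs $(L_i,c_i)$. Here $Z_T$ is described as the Euclidean closure of the complex polynomial image above. Thus $|F_\kappa(z)|\le C$ whenever this set is finite.

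Define $P_\kappa$ as follows. Draw $z$ from the product $\omega$ of $m$ standard Cauchy densities. If $F_\kappa(z)$ is finite and nonempty, output a uniform element of it. Otherwise output $\mathrm{Id}$. For $T=\emptyset$, let $P_\kappa=\delta_{\mathrm{Id}}$.

The prior $P$ gives $P_\kappa$ the weight
$$\mu_\kappa=e^{-1}\prod_{i\in T}\frac1{K(j_i+1)(j_i+2)}.$$
These weights sum to at most $e^{-1}(1+1/K)^K\le1$, and the remaining mass goes to $\mathrm{Id}$. Nothing in this construction depends on $\theta$.

#### A.2.3 The divergence bound

First suppose that all gates are $0$ or $1$, and let $W$ be the set of active blocks. If $W=\emptyset$, then $\mathrm{KL}(Q_\theta\|P)\le1$. Otherwise put
$$G(u)=\prod_{i\in W}e^{\alpha_iu_iL_i},\qquad B=B(\theta),\qquad\Lambda=(1+\log B)\log(2K).$$
Then $Q_\theta$ is the law of $G(U)$, with $U$ uniform on $[-1,1]^W$.

**Step 1 (Selecting a few blocks).** Every $p\in\mathcal P$ is a linear functional of the representation $\rho(g)=(1\oplus g)^{\otimes D}$. Hence $p\circ G$ is a $(w_0,B^D)$-coefficient.

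Consider the functionals $p\mapsto p(G(u))$ for those $u$ with fewer than $r(w_0)$ nonzero coordinates. They form a compact set. Choose from it a basis of its span with maximal absolute determinant. By Cramer's rule, each functional in the set is a combination of this basis with coefficients in $[-1,1]$. Let $T_1$ be the union of the supports of the chosen points, so that $|T_1|\le r(w_0)\dim\mathcal P$. Lemma A.2(i), applied at the origin, gives
$$\sup|p\circ G|\le e^{C\Lambda}\sup_{\operatorname{supp}u\subseteq T_1}|p(G(u))|\qquad\text{for all }p\in\mathcal P. \tag{4}$$

Next, the irreducible varieties $Z_{W\cap[i]}$ increase with $i$. Each strict increase raises the dimension, so the set $T_2$ of indices where one occurs has at most $d^2$ elements. Taking the closure of a set before multiplying it by the next block does not change the closure of the product. Induction on $i$ therefore gives $Z_{T_2}=Z_W$. With $T=T_1\cup T_2$, we have $|T|\le t_d$ and $Z_T=Z_W$.

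**Step 2 (Rounding the ranges).** Take the label $\kappa$ with this $T$ and
$$j_i=\lceil\log(A_i/\alpha_i)\rceil\le S(\theta)+1.$$
If $c_i>0$, then $L_i$ has an eigenvalue $\pm\sqrt{c_i}$, so $\alpha_i\sqrt{c_i}\le\log B$. If $c_i<0$, then $\alpha_i\sqrt{|c_i|}<4$ by Definition 2.1. In all cases,
$$1\le\alpha_i/\alpha_i'\le4(1+\log B).$$
Apply (3) to each variable in $T$, with $F=[-\alpha_i'/\alpha_i,\alpha_i'/\alpha_i]$. Together with (4), this gives $\sup|p\circ G|\le e^{C\Lambda}\sup|p\circ G_\kappa|$ for all $p\in\mathcal P$.

Set $\Psi=\Phi_\kappa\circ G$ and $\mathrm{Jac}=\det(\partial_i\Psi_j)_{i\in I,\,j\le m}$. Lemma A.3 now gives
$$\max_j\sup|\Psi_j|\le e^{C\Lambda},\qquad\sup|\mathrm{Jac}|\ge1/C. \tag{5}$$
For the second inequality, evaluate at $u_i=v_i\alpha_i'/\alpha_i$ on $T$ and $u_i=0$ elsewhere. The determinant in Lemma A.3 is then multiplied by $\prod_{i\in I}\alpha_i/\alpha_i'\ge1$.

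**Step 3 (The Jacobian is rarely small).** Write $\rho(G(u))=\prod_je^{u_jY_j}$. For $i\in I$, replace each factor by two diagonal copies of itself, and insert
$$\begin{pmatrix}\mathrm{Id}&Y_i/(1+\|Y_i\|)\\0&\mathrm{Id}\end{pmatrix}$$
before the $i$-th factor. The upper right block of the resulting product is $\partial_i\rho(G(u))/(1+\|Y_i\|)$.

Prefixes and suffixes of $G(u)$ are themselves values of $G$. So this product and its inverse have norm at most $2B^{2D}$. The determinant $\mathrm{Jac}$ is a linear functional of the tensor product of these $m$ products. It is therefore a $\big((2w_0)^m,(2B^{2D})^m\big)$-coefficient. By Lemma A.2(ii) and (5),
$$\mathbb E\log|\mathrm{Jac}(U)|\ge-C\Lambda. \tag{6}$$

**Step 4 (Divergence from one component).** Condition on $U_{-I}$. By (6), the map $u_I\mapsto\Psi(u)$ almost surely has nonzero Jacobian almost everywhere.

Each $z\in\mathbb R^m$ has at most $C$ preimages in the open cube at which $\mathrm{Jac}\ne0$. Indeed, these preimages give distinct isolated real solutions, on $\prod_{i\in I}\mathcal C_{c_i}$, of a polynomial system of bounded degree.

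It follows that $\Psi(U)$ has a conditional density $f$. The change of variables formula gives
$$\mathbb E\big[f(\Psi(U))\,|\mathrm{Jac}(U)|\ \big|\ U_{-I}\big]\le C\int f=C.$$
By Jensen's inequality and (6), $\mathbb E\log f(\Psi(U))\le C\Lambda$. By (5), $-\log\omega(\Psi(U))\le C\Lambda$. Convexity of the divergence, applied to the average over $U_{-I}$, yields
$$\mathrm{KL}\big(\operatorname{law}\Psi(U)\,\|\,\omega\big)\le C\Lambda.$$

Since $Z_T=Z_W$, we have $G(U)\in F_\kappa(\Psi(U))$. Since $\Psi(U)$ has a density, this set almost surely has at most $C$ elements. The chain rule for the pair $(\Psi(U),G(U))$, followed by data processing, gives
$$\mathrm{KL}(Q_\theta\|P_\kappa)\le C\Lambda+\log C.$$

**Step 5 (Mixing over labels and gates).** Because $P\ge\mu_\kappa P_\kappa$,
$$\mathrm{KL}(Q_\theta\|P)\le C\Lambda+1+t_d\big(\log K+2\log(S(\theta)+3)\big).$$
This proves the divergence bound for binary gates.

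For general gates, $Q_\theta$ is a mixture over the random active set $W$. Each component has distortion at most $B(\theta)$, and $\sum_{i\in W}\log(A_i/\alpha_i)$ has mean $S(\theta)$. Convexity of the divergence and concavity of the logarithm prove the bound in general.

Finally, (1) is proved by applying the PAC-Bayes inequality of Alquier et al. (2016) to a product of a weight prior and an augmentation prior, and then derandomizing the weights. For bounded losses that inequality holds for every prior, and the augmentation prior enters only through its KL term. Indexing the predictors by $(w,g)$ and using $P$ replaces this term by $\mathrm{KL}(Q_\theta\|P)\le\mathrm{Reg}^*(\theta)$. ∎

### A.3 Proofs of the Minimax Bounds

An *$(M,\varepsilon)$-code* in $\Theta'$ consists of parameters $\theta_1,\dots,\theta_M\in\Theta'$ and disjoint measurable sets $F_1,\dots,F_M$ with $Q_{\theta_j}(F_j)\ge1-\varepsilon$. The following reduction uses standard arguments.

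**Lemma A.4.**

(i) If $\mathrm{KL}(Q_\theta\|P)\le\Gamma$ on $\Theta'$, then $\mathcal E_n(\Theta')\le\sqrt{\Gamma/(2n)}$.

(ii) An $(M,1/10)$-code with $M\ge4$ gives $\mathcal E_n(\Theta')\ge\frac1{30}\min\{1,\sqrt{(\log M)/n}\}$.

(iii) If $M\to\infty$ and $\log M=o(n)$, an $(M,\varepsilon)$-code gives $\mathcal E_n(\Theta')\ge(1-\varepsilon-o(1))\sqrt{(\log M)/(2n)}$.

*Proof.* The Donsker–Varadhan formula and Hoeffding's lemma give, for every $\lambda>0$,
$$\mathbb E\sup_{\Theta'}(R_{TRM}-R_{TRM,n})\le\frac\Gamma\lambda+\frac\lambda{8n}.$$
Optimizing $\lambda$ and using an arbitrarily accurate empirical minimizer proves (i).

For the lower bounds, take inputs $(g_0,\xi)\in GL_d(\mathbb R)\times\{0,1\}^{\{0,\dots,M\}}$, with the action $g(g_0,\xi)=(gg_0,\xi)$. Let $h(g,\xi)=\xi_j$ if $g\in F_j$, and $h(g,\xi)=\xi_0$ if $g$ lies in no $F_j$. Use the label $Y=0$ and the zero-one loss.

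Under $\mathcal D_0$, the input is $(\mathrm{Id},\xi)$ with independent fair bits. Under $\mathcal D_j$, the bit $\xi_j$ instead has mean $1/2-\Delta$. The risk under $\mathcal D_j$ is
$$R_{TRM}(h,Q)=1/2-\Delta\,Q(F_j).$$
A learner defines a test for $j$: draw $g\sim Q_{\hat\theta}$ and report the set containing it. Let $p$ be the success probability of this test for uniform $j\in[M]$. The average excess risk is at least $\Delta(1-\varepsilon-p)$.

For (ii), take $\Delta=\frac14\min\{1,\sqrt{(\log M)/n}\}$. Then $\mathrm{KL}(\mathcal D_j^n\|\mathcal D_0^n)\le4n\Delta^2\le\frac14\log M$. Fano's inequality gives $p\le\frac14+\frac{\log2}{\log M}\le\frac34$.

For (iii), fix $\eta\in(0,1)$ and take $\Delta^2=(1-\eta)(\log M)/(2n)$. Under $\mathcal D_j^n$, the log-likelihood ratio against $\mathcal D_0^n$ has mean $(1-\eta+o(1))\log M$ and variance $O(\log M)$. It exceeds $(1-\eta/2)\log M$ with probability $o(1)$. Changing measure on the complementary event gives $p\le o(1)+M^{-\eta/2}$. Now let $\eta\to0$. ∎

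**Proof of Theorem 4.1.** The upper bound follows from Theorem 3.1, Lemma A.4(i) and $\mathcal E_n\le1$.

For the lower bound, choose pairwise non-parallel unit vectors $v_1,\dots,v_K$ in a plane, and unit vectors $v_i^\perp$ orthogonal to them in that plane. Let $L_i=v_i(v_i^\perp)^\top$ and $A_i=A:=B-1$. For $i\in[K]$ and integers $0\le j\le s/3$, activate only block $i$, with range $Ae^{-3j}$. These parameters satisfy both constraints. The sets
$$F_{ij}=\{\mathrm{Id}+aL_i:\ Ae^{-3(j+1)}<|a|\le Ae^{-3j}\}$$
are disjoint, and each has probability $1-e^{-3}>0.9$ under its own parameter. The code has size $M=K(1+\lfloor s/3\rfloor)\ge\max\{K,s\}\ge\sqrt{K+s}$. Apply Lemma A.4(ii). ∎

**Proof of Theorem 4.2.** Let $e_1,e_2,e_3$ be the standard column vectors, and define
$$N_1=e_1(0,1,1),\qquad N_2=e_2(1,0,1),\qquad N_3(t)=e_3(t,1,0).$$
Each has square zero, so it generates a shear. Direct multiplication gives
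$$N_1N_2N_3(t)=e_1(t,1,0),\qquad N_3(t)N_2N_1=e_3(0,1,1). \tag{7}$$

The stack has $q$ consecutive groups of four blocks. Group $j$ has generators $N_1$, $N_2$, $N_3(1)$ and $N_3(\exp 2^{-j})$, all of norm less than $2$. Every maximal range is $A=30q\tau$, where $\tau=16q\cdot54^q$. Thus $B(\theta)\le(1+2A)^{4q}=e^{O(K^2)}$.

For $z\in\{0,1\}^q$, activate the first two blocks of each group. In group $j$, also activate the third block if $z_j=0$ and the fourth if $z_j=1$. Use the full ranges. With probability at least $0.9$, all $3q$ active parameters satisfy $|a_i|\ge\tau$.

On this event, with products over the active blocks,
$$\frac{g}{\prod a_i}=\prod\big(L_i+a_i^{-1}\mathrm{Id}\big).$$
By telescoping, this differs in norm from $\prod L_i$ by at most $3q\cdot3^{3q-1}/\tau=2^{-q-4}$. In the same way, $g^{-1}/\prod(-a_i)$ is within $2^{-q-4}$ of the product of the generators in reverse order.

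By (7), the $(1,1)$ entry of the forward product is $\exp(\sum_jz_j2^{-j})\ge1$. The $(3,3)$ entry of the reverse product is $1$. The random factors cancel in the ratio, and
$$\left|\,\log\Big|\frac{g_{11}}{(g^{-1})_{33}}\Big|-\sum_{j=1}^qz_j2^{-j}\right|\le2^{-q-2}.$$
Distinct $z$ give sums at least $2^{-q}$ apart. These inequalities therefore define a $(2^q,1/10)$-code, and Lemma A.4(ii) proves the first claim. Comparing it with Lemma A.4(i) for large $n$ proves the second. ∎

**Proof of Theorem 4.3.** For an active block, put $x_i=\log(A_i/\alpha_i)$. Then
$$\log(A_i/|a_i|)=x_i+E_i,$$
where $E_i$ is standard exponential. The sign of $a_i$ is independent and fair.

*Upper bound.* Let $\sigma=s/k$, and take a product prior on the $a_i$. Under it, $a_i=0$ with probability $1-k/K$. Otherwise $a_i$ has a fair sign, and $\log(A_i/|a_i|)$ is exponential with mean $1+\sigma$. For $\theta\in\Theta_{k,s}$, the divergence from this prior is
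$$\sum_i\mathrm{kl}(\pi_i\|k/K)+\sum_i\pi_i\Big(\log(1+\sigma)+\frac{x_i-\sigma}{1+\sigma}\Big)\le\Gamma.$$
Apply data processing and Lemma A.4(i).

*Lower bound.* For coordinate translations, $g$ determines every $a_i$. The $\binom Kk$ active sets of size $k$ can thus be distinguished without error. Stirling's formula and $\min\{k,K-k\}\le KH(k/K)$ give
$$\log\binom Kk\ge KH(k/K)-O(\log(2+\Gamma)).$$
If $s=0$, this code suffices. Otherwise we also encode information in the $k$ ranges.

We use Feinstein's lemma with an input constraint (Polyanskiy and Wu, 2025). Consider any channel, any input law with information density $\imath$, and any set $F$ of inputs with $\mathbb P(F)>0$. For all $\gamma$ and $M\ge1$, there are $M$ codewords in $F$ whose maximal decoding error is at most
$$\frac{\mathbb P(\imath<\gamma)+Me^{-\gamma}}{\mathbb P(F)}.$$

Fix $\eta\in(0,1)$, and now set $\sigma=(1-\eta)s/k$. Following Verdú (1996), draw the $x_i$ independently, equal to zero with probability $1/(1+\sigma)$ and otherwise exponential with mean $1+\sigma$. Then $\mathbb Ex_i=\sigma$ and $\operatorname{Var}x_i=2\sigma+\sigma^2$. Multiplying Laplace transforms shows that $x_i+E_i$ is exponential with mean $1+\sigma$. Hence
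$$\imath=I_0+\sum_{i=1}^k\frac{x_i-\sigma E_i}{1+\sigma},\qquad I_0=k\log(1+\sigma)\ge(1-\eta)k\log(1+s/k).$$
This has mean $I_0$ and variance $2k\sigma/(1+\sigma)\le2I_0$.

Take $F=\{\sum_ix_i\le s\}$, so that $\mathbb P(F)\ge\eta$ by Markov's inequality. Take $\gamma=I_0-2\sqrt{I_0}/\eta$, so that $\mathbb P(\imath<\gamma)\le\eta^2/2$ by Chebyshev's inequality. We obtain $\max\{1,\lfloor\eta^2e^\gamma/2\rfloor\}$ codewords with error at most $\eta$.

Using these codewords on every active set gives an $(M,\eta)$-code in $\Theta_{k,s}$ with
$$(1-\eta)\Gamma-O_\eta(1+\sqrt\Gamma)\le\log M\le\Gamma.$$
Apply Lemma A.4(iii), and let $\eta\to0$. ∎
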